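# On the Conversion of Replicated Point Processes into Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe $m$ independent copies of a point process of unknown law on the unit interval. We ask when they can be transformed into a process that is close, in total variation, to a Poisson process with $n$ times the same intensity. The intensity is assumed Hölder of order $s\le1$ and bounded away from zero and infinity. For non-internally correlated processes whose total count has a bounded moment of order $r>2$, with $1/(2s)+1/r\le1$, it suffices to take $m=n+o(n)$. For $s<1/2$ no transformation achieves this, even when the total count is Poisson. For the class of all processes with pair correlation bounded by a given constant $G>1$, we find the exact order of the cost. The best error is of order $n/m$ if $s=1$ and $m\ge n$. The number of copies needed for a fixed error is of order $n^{3/4+1/(4s)}/\sqrt{\log n}$ if $1/3<s<1$, and of order $n^{3/2}$ if $s<1/3$.

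**keywords.** Deficiency, intensity, non-internally correlated point processes, pair correlation, Poisson approximation, sure inference.

## 1. Introduction

This article asks whether inference about the intensity $p$ of a point process of unknown law can be reduced to the Poisson case. For Poisson processes there is a detailed theory; among the wavelet methods we mention Kolaczyk (1999) and Reynaud-Bouret and Rivoirard (2010). De Miranda and Morettin (2006, 2011) proposed to assume only that counts in disjoint sets are uncorrelated, and called such processes non-internally correlated (NIC). A NIC process can be very far from Poisson, as in the example of Baddeley and Silverman (1984). For this reason their "sure inference" rests on Chebyshev's inequality, and it gives wide bands.

Instead of adapting procedures one at a time, we transform the data. We suppose that $m$ independent copies of the process are available. We look for one randomized transformation, not depending on the law, whose output is close in total variation to a Poisson process of intensity $np$. Every Poisson estimator, test or band can then be applied to the output. The best error is a deficiency in the sense of Le Cam (1964).

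Two lines of work are close to ours. The first compares independent samples, Poisson processes and Gaussian white noise: see Nussbaum (1996), Brown and Zhang (1998), Brown et al. (2004), Low and Zhou (2007) and Ray and Schmidt-Hieber (2018). There the law of the data is determined by $p$, whereas here the dependence among the points is unknown. The second gives Poisson limits for superpositions of sparse processes: see Grigelionis (1963), Schuhmacher (2005) and Chen and Xia (2011). Our copies are not sparse. Thinning them, and coupling each with a Poisson process, gives an error bound of order $n^2/m$.

Throughout, $p$ is Hölder of order $s\le1$ and lies between two positive constants. We prove two main results.

First, $n+o(n)$ copies of a NIC process are enough, provided that the total count has a bounded moment of order $r>2$ with $1/(2s)+1/r\le1$. For $s=1$, uniform integrability of its square is enough (Theorem 4.1). With enough moments, every $s>1/2$ is thus covered. The transformation is essentially to pool the copies and move each point slightly. Among processes with bounded pair correlation satisfying these conditions, it works precisely for the NIC ones. For $s<1/2$, no transformation of $n+o(n)$ copies works (Theorem 4.2).

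Second, suppose only that the pair correlation is bounded by a constant $G>1$. For $s=1$ and $m\ge n$ the best error is of order $n/m$. For a fixed error, the number of copies needed is of exact order
$$\frac{n^{3/4+1/(4s)}}{\sqrt{\log n}}\quad\text{if }\tfrac13<s<1,\qquad\qquad n^{3/2}\quad\text{if }s<\tfrac13$$
(Theorem 5.1). For $s<1/6$, the order $n^{3/2}$ is needed even for NIC processes, if no further moments are assumed (Theorem 5.2). None of the results requires product densities of order three or more.

The upper bounds use the replacement method of Lindeberg (1922) and convolution exponentials, as in Le Cam (1960). They also use a multivariate form of the Charlier expansion found in Roos (1999) and Zacharovas and Hwang (2010). The main new step is that, after one truncation, all the terms of this expansion are controlled by the second. The lower bounds combine random signs, as in Brown and Zhang (1998), with the pairwise independent variables of Joffe (1974).

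Section 2 collects background and two inequalities for factorial moments. Section 3 gives the assumptions and defines conversions. Section 4 treats NIC processes, and Section 5 treats processes with bounded pair correlation. Section 6 draws consequences for inference, and Section 7 lists what remains open.

## 2. Background

### 2.1. Notation.

The Euclidean norm of a vector or array is $\|\cdot\|$. The total variation norm of a signed measure is $\|\cdot\|_1$, and $d(P,Q)=\frac12\|P-Q\|_1$. Inside $d$ we identify a random element with its law. We write $(f\otimes g)(x,y)=f(x)g(y)$ and $(z)_l=z(z-1)\cdots(z-l+1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the constants in the assumptions. They may change from line to line.

### 2.2. Point Processes.

Let $N$ be a finite point process on $[0,1)$, with total count $|N|$, and put $N(f)=\int f\,dN$. Its intensity $p$ and its second order product density $p_2$ are defined by
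$$EN(f)=\int fp,\qquad E\sum_{i\ne j}g(x_i,x_j)=\iint g\,p_2,$$
where the $x_i$ are the points of $N$. Thus
$$\operatorname{Var}N(f)=\int f^2p+\iint (f\otimes f)(p_2-p\otimes p).\tag{1}$$
We say that $N$ is NIC when $p_2=p\otimes p$. This is the class of de Miranda and Morettin (2006), under their Assumption A. A sum of independent NIC processes is NIC.

### 2.3. Poisson Processes.

We write $\mathrm{Poi}(\mu)$ for the law of the Poisson process with intensity $\mu$. If $\mu$ is a vector, it denotes the law of independent Poisson variables with these means. The formula for the Hellinger affinity gives
$$d(\mathrm{Poi}(\mu),\mathrm{Poi}(\mu'))^2\le\int(\sqrt\mu-\sqrt{\mu'})^2\le\int\frac{(\mu-\mu')^2}{\mu},\tag{2}$$
with sums in the case of vectors. We also use Bennett's inequality: if $\omega\sim\mathrm{Poi}(\mu)$, $|f|\le1$ and $\int f^2\mu\le v$, then for $z>0$
$$P\Big\{\omega(f)-\int f\mu\ge z\Big\}\le\exp\Big\{-\frac z2\log\Big(1+\frac zv\Big)\Big\}.\tag{3}$$

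### 2.4. Factorial Moments.

Regard $x\in\mathbb Z_+^K$ as a configuration with $x_i$ points in cell $i$, and put $|x|=\sum x_i$. Let $x^{[j]}$ be the array whose entry $(i_1,\dots,i_j)$ counts the ordered $j$-tuples of distinct points lying in the cells $i_1,\dots,i_j$, with $x^{[0]}=1$. For a signed measure $\nu$ put $F_j(\nu)=\int x^{[j]}d\nu$, and for a random vector put $F_j(X)=EX^{[j]}$.

We have $F_j(\mathrm{Poi}(\lambda))=\lambda^{\otimes j}$. Retaining each point independently with probability $t$ multiplies $F_j$ by $t^j$.

**Proposition 2.1.** *Let $\pi$ be the law of $K$ independent Poisson variables with means at least $\mu>0$. Let $\nu$ be a finite linear combination of point masses and Poisson laws on $\mathbb Z_+^K$. Then*
$$\|\nu*\pi\|_1^2\le\sum_{j\ge0}\frac{\|F_j(\nu)\|^2}{j!\,\mu^j}.$$

**Proof** Convolution with a probability does not increase the norm, so we may take all the means equal to $\mu$. The density of $\delta_x*\pi$ with respect to $\pi$ is then $h_x(z)=\prod_i(z_i)_{x_i}\mu^{-x_i}$. From the identity $(z)_u(z)_v=\sum_l\frac{(u)_l(v)_l}{l!}(z)_{u+v-l}$ and the Poisson factorial moments,
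$$\int h_xh_y\,d\pi=\prod_i\sum_l\frac{(x_i)_l(y_i)_l}{l!\,\mu^l}=\sum_j\frac{\langle x^{[j]},y^{[j]}\rangle}{j!\,\mu^j}.$$
The terms are non-negative, and the series is integrable against products of point masses and Poisson laws. Integrating against $\nu\otimes\nu$, we see that the series in the statement is the squared $L^2(\pi)$ norm of the density of $\nu*\pi$. This bounds the squared $L^1(\pi)$ norm. ■

**Proposition 2.2.** *If $\|X\|^2\le D$ almost surely, then $\|F_j(X)\|^2\le D^{j-2}\|F_2(X)\|^2$ for all $j\ge2$.*

**Proof** Entry by entry, $0\le x^{[j]}\le x^{[2]}\otimes x^{\otimes(j-2)}$. Hence, if $\tilde X$ is an independent copy of $X$,
$$\|F_j(X)\|^2=E\langle X^{[j]},\tilde X^{[j]}\rangle\le E\big\{\langle X^{[2]},\tilde X^{[2]}\rangle\langle X,\tilde X\rangle^{j-2}\big\}\le D^{j-2}\|F_2(X)\|^2.\qquad ■$$

## 3. Assumptions and Conversions

### 3.1. Assumptions.

Fix $0<a<b$, $L>0$, $G>1$ and $0<s\le1$.

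**Assumption H.** The intensity satisfies $a\le p\le b$ and $|p(x)-p(y)|\le L|x-y|^s$.

**Assumption C.** The product density exists and $p_2\le G\,p\otimes p$.

Let $\mathcal B_s$ be the class of all laws that satisfy H and C, and let $\mathcal N_s$ be the subclass of NIC laws. On $\mathcal B_s$ we have $E|N|^2\le b+Gb^2$. The next assumption concerns a class $\mathcal M\subset\mathcal B_s$.

**Assumption M.** For some $r\ge2$ with $1/(2s)+1/r\le1$, we have $\sup_{\mathcal M}E|N|^r<\infty$. Moreover, $|N|^2$ is uniformly integrable over $\mathcal M$.

The second part is automatic if $r>2$, and the first is automatic if $s=1$.

### 3.2. Conversions.

**Definition 3.1.** *A* **conversion** *of $m$ copies is a measurable map $T$ that forms a finite point configuration from independent copies $N_1,\dots,N_m$ of $N$ and an independent uniform variable. Its error at a law $P$ with intensity $p$ is $e_n(T,P)=d(T,\mathrm{Poi}(np))$. For a class $\mathcal M$ and positive integers $m,n$, we put*
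$$\Delta(m,n;\mathcal M)=\inf_T\sup_{P\in\mathcal M}e_n(T,P),\qquad m(n,\delta;\mathcal M)=\min\{m:\Delta(m,n;\mathcal M)\le\delta\}.$$

Clearly $\Delta$ does not increase with $m$.

Divide $[0,1)$ into $K$ equal cells. Let $X$ be the vector of counts of $N$ and let $\lambda=EX$, so that $a/K\le\lambda_i\le b/K$. Write $\bar f$ for the function equal, on each cell, to the average of $f$ there.

To **spread** a count vector $S$ is to place $S_i$ independent uniform points in cell $i$. Spreading $\mathrm{Poi}(n\lambda)$ gives $\mathrm{Poi}(n\bar p)$. By (2) and H, the configuration $T$ obtained by spreading $S$ satisfies
$$e_n(T,P)\le d(S,\mathrm{Poi}(n\lambda))+C\sqrt n\,K^{-s}.\tag{4}$$

We shall discard a copy when it is too large. For $D\ge4$ put
$$B=\{\|X\|^2>D\},\qquad X'=X1_{B^c},\qquad R_j=E\{X^{[j]}1_B\},$$
$$w=\big(E\{|N|^21_{\{|N|^2>D\}}\}\big)^{1/2}+D^{-1/2}.$$
On $\mathcal B_s$ we have $w\le C$. Under Assumption M, $w\to0$ uniformly as $D\to\infty$.

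**Proposition 3.1.** *Under Assumptions H and C:*

(i) $P(B)\le P\{|N|>D/2\}+C/(KD)$;

(ii) $E\{X_i(|N|-1)\}\le Gb\lambda_i$ *and* $(R_1)_i\le2Gb\lambda_i/\sqrt D$;

(iii) $K\|F_2(X)\|\le C$, $\ K\|R_2\|\le Cw$ *and* $\ K\|R_1\|^2\le CwP(B)$.

**Proof** The entries of $F_2(X)$ are at most $G\lambda_i\lambda_l\le Gb^2/K^2$.

(i) We have $\|X\|^2=|N|+\sum_iX_i(X_i-1)$, and the last sum has mean at most $Gb^2/K$. Apply Markov's inequality.

(ii) The first expectation is a row sum of $F_2(X)$. On $B$ we have $|N|^2\ge\|X\|^2>D$, so that $|N|-1\ge\sqrt D/2$. This gives the second bound.

(iii) The first bound is immediate. The entries of $R_2$ are at most $Gb^2/K^2$ and their sum is at most $w^2$, which gives the second. Since $E\{XX^{\mathsf T}1_B\}=R_2+\operatorname{diag}R_1$, the Cauchy–Schwarz inequality gives
$$\|R_1\|^4=\big(E\{\langle X,R_1\rangle1_B\}\big)^2\le P(B)\big(\|R_2\|+\max_i(R_1)_i\big)\|R_1\|^2.$$
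The third bound follows from the second and (ii). ■

## 4. Conversion of NIC Processes

### 4.1. Thinning.

The first step does not need the NIC property. After thinning, the copies that are left with a single point form an exact Poisson process. This process hides the dependence within the other copies.

**Proposition 4.1.** *There are constants $t_0\in(0,1)$ and $D_0$ with the following property. If $t=2n/m\le t_0$ and $D\ge D_0$, one can form from $m$ copies a vector $S$ such that, for every law in $\mathcal B_s$,*
$$d(S,\mathrm{Poi}(n\lambda))\le Ct\exp\{Ct^2KD/n\}+C\sqrt{nwP(B)}.$$

**Proof** Draw a Poisson number $M$ with mean $m/2$. Retain each point of $X_1',\dots,X_M'$ with probability $t$, and let $S$ count the retained points. If $M>m$, put $S=0$. This has probability at most $2/m\le t$, so we may argue as if the supply of copies were unlimited.

Let $\nu$ be $m/2$ times the law of the thinned $X'$; it has finite support. Denote the unit vectors by $\mathbf e_i$, and put
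$$A_0=\sum_i\nu\{\mathbf e_i\}(\delta_{\mathbf e_i}-\delta_0),\qquad A_1=\int_{|y|\ge2}(\delta_y-\delta_0)\,d\nu,\qquad A_2=\int_{|y|\ge2}\sum_iy_i(\delta_{\mathbf e_i}-\delta_0)\,d\nu.$$
Take exponentials in the sense of convolution, and let $\pi=\exp A_0$. The law of $S$ is $\pi*\exp A_1$, while $\pi*\exp A_2=\mathrm{Poi}(n(\lambda-R_1))$. Also
$$\exp A_1-\exp A_2=\int_0^1\exp\{vA_1+(1-v)A_2\}*(A_1-A_2)\,dv,$$
and the exponential under the integral is a probability. Therefore
$$d\big(S,\mathrm{Poi}(n(\lambda-R_1))\big)\le\|(A_1-A_2)*\pi\|_1.$$

The law $\pi$ is Poisson. By Proposition 3.1(ii), for suitable $t_0$ and $D_0$ its means satisfy
$$\nu\{\mathbf e_i\}=nE\{X_i(1-t)^{|N|-1}1_{B^c}\}\ge n\lambda_i\big(1-Gbt-2GbD^{-1/2}\big)\ge\frac{an}{2K}=:\mu.$$
The factorial moments of $A_1-A_2$ vanish for $j=0,1$, and they equal $nt^{j-1}F_j(X')$ for $j\ge2$. Propositions 2.1, 2.2 and 3.1(iii) now give
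$$\|(A_1-A_2)*\pi\|_1^2\le\frac{n^2t^2\|F_2(X)\|^2}{\mu^2}\sum_{j\ge2}\frac{(t^2D/\mu)^{j-2}}{j!}\le Ct^2e^{t^2D/\mu}.$$
Finally, by (2), the squared distance between $\mathrm{Poi}(n(\lambda-R_1))$ and $\mathrm{Poi}(n\lambda)$ is at most $nK\|R_1\|^2/a\le CnwP(B)$. ■

### 4.2. Pooling.

For a NIC process, a small Poisson background allows us to add further copies with no thinning at all.

**Proposition 4.2.** *Let the law of $N$ belong to $\mathcal N_s$, and suppose that $D\ge\max(4,b^2)$ and $KD\le n_0$. Let $\Pi\sim\mathrm{Poi}(n_0\lambda)$ be independent of $X_1',\dots,X_\ell'$. Then*
$$d\Big(\Pi+\sum_{i=1}^\ell X_i',\ \mathrm{Poi}((n_0+\ell)\lambda)\Big)\le\frac{C\ell}{n_0}\Big(n_0wP(B)+w^2+\frac{KD}{n_0}\Big)^{1/2}.$$

**Proof** Replace the $X_i'$, one at a time, by independent $\mathrm{Poi}(\lambda)$ vectors. Each replacement costs at most $\|\nu*\pi\|_1$, where $\pi$ is the law of $\Pi$ and $\nu$ is the law of $X'$ minus $\mathrm{Poi}(\lambda)$.

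Since $N$ is NIC, $F_2(X)=\lambda\otimes\lambda$. Hence $F_0(\nu)=0$, $F_1(\nu)=-R_1$ and $F_2(\nu)=-R_2$. We have $\|\lambda\|^2\le b^2/K\le D$, so Proposition 2.2 gives
$$\|F_j(\nu)\|^2\le2\|F_j(X')\|^2+2\|\lambda\|^{2j}\le4b^4K^{-2}D^{j-2},\qquad j\ge3.$$
By Proposition 2.1, with $\mu=an_0/K$,
$$\|\nu*\pi\|_1^2\le\frac{\|R_1\|^2}{\mu}+\frac{\|R_2\|^2}{2\mu^2}+\frac{4b^4}{K^2\mu^2}\,\frac D\mu\,e^{D/\mu}.$$
Apply Proposition 3.1(iii), and note that $D/\mu\le1/a$. ■

**Theorem 4.1.** (Conversion without loss.) *Let $\mathcal M\subset\mathcal B_s$ satisfy Assumption M. There are conversions $T_n$ of $n+o(n)$ copies such that:*

(i) $\sup_{P\in\mathcal M\cap\mathcal N_s}e_n(T_n,P)\to0$;

(ii) $\liminf_n e_n(T_n,P)>0$ *for every $P\in\mathcal M$ that is not NIC.*

*For the whole class we have*

(iii) $\Delta(m,n;\mathcal M)\le Cn/m+o(1)$ *as $n\to\infty$, uniformly in $m$.*

**Proof** Let $w_n$ be the supremum of $w$ over $\mathcal M$ when $D=n^{1/(2r)}$, so that $w_n\to0$. Choose $\eta=\eta_n\to0$ so slowly that $\eta^9\ge n^{-1/(2r)}$ and $\eta^{-9r-4}w_n\to0$. Put
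$$K=\lceil\eta^{-1}n^{1-1/r}\rceil,\qquad D=\eta^9n^{1/r},\qquad m_0=\lceil\eta n\rceil,\qquad n_0=\lceil\eta^2n\rceil.$$
By Assumption M and Proposition 3.1(i), uniformly over $\mathcal M$,
$$\sqrt n\,K^{-s}\le\eta^s,\qquad KD\le2\eta^8n,\qquad nP(B)\le C\eta^{-9r},\qquad w\le w_n.\tag{5}$$

Apply Proposition 4.1 to the first $m_0$ copies, with $n_0$ in place of $n$. Here $t\sim2\eta$, so we obtain a vector $S_0$ with $d(S_0,\mathrm{Poi}(n_0\lambda))\to0$ uniformly. Add to $S_0$ the vectors $X_i'$ of the next $n-n_0$ copies, and spread the sum. This defines $T_n$.

(i) By (5), the bound of Proposition 4.2 is at most
$$C\eta^{-2}\big(\eta^{-9r}w_n+w_n^2+\eta^6\big)^{1/2},$$
which tends to zero. Now use (4).

(ii) By (1) and polarization, there is a continuous $f$ with $\operatorname{Var}N(f)\ne\int f^2p$. Given the counts, the variance of $T_n(f)$ is $o_P(n)$, because $f$ is uniformly continuous. Hence $T_n(f)=T_n(\bar f)+o_P(\sqrt n)$. The contribution of $S_0$ to $T_n(\bar f)$ is $n_0\int fp+o_P(\sqrt n)$.

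Each of the other copies contributes a term distributed as $N(\bar f)1_{B^c}$. The difference $N(\bar f)1_{B^c}-N(f)$ tends to zero in $L^2$. The absolute value of its mean is at most
$$\|f\|_\infty\big(LK^{-s}+\sqrt K\,\|R_1\|\big)=o(n^{-1/2}).$$
By the central limit theorem, $n^{-1/2}(T_n(f)-n\int fp)$ is asymptotically normal with variance $\operatorname{Var}N(f)$. Under $\mathrm{Poi}(np)$ the limiting variance is $\int f^2p$. The two limits differ, which proves (ii).

(iii) Apply Proposition 4.1 to all $m$ copies, with the same $K$ and $D$, and use (4) and (5). If $2n/m>t_0$ the bound is trivial. ■

### 4.3. Smoothness Below One Half.

We first describe a construction that will also be used in Section 5. Let $K$ be a power of two, and number the cells from $0$ to $K-1$. Let $\psi(x)=\sin2\pi x$ on $[0,1]$ and $\psi=0$ elsewhere. For $\sigma\in\{-1,1\}^K$ put
$$\psi_i(x)=\psi(Kx-i),\qquad u=\sum_i\sigma_i\psi_i,\qquad p_\sigma=p_*+\alpha u,\qquad p_*=\frac{a+b}2.$$
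We always let $\alpha\to0$, and take for $K$ the largest power of two with $2\pi\alpha K^s\le L$. Since $|u(x)-u(y)|\le2\pi(K|x-y|)^s$, the function $p_\sigma$ eventually satisfies H.

For a configuration $\omega$ put $Y_i=\omega(\psi_i)$. For a set $U$ of cells put $W_U=\sum_{i\in U}\sigma_iY_i$, and write $W$ when $U$ contains all the cells. Under $\mathrm{Poi}(np_\sigma)$ the $Y_i$ are independent, and
$$EW_U=\frac{n\alpha|U|}{2K},\qquad\operatorname{Var}W_U=\frac{np_*|U|}{2K},\qquad E\|Y\|^2=\frac{np_*}2+\frac{n^2\alpha^2}{4K}.\tag{6}$$

Identify the cells with the field of $K$ elements, and fix distinct elements $\xi_1,\dots,\xi_k$. A **line** is a sequence of cells $(y+z\xi_j)_{j\le k}$. There are $K^2$ lines, and those with $z\ne0$ consist of distinct cells.

Let $f$ be a density with mass $1/K$ in every cell. A **line cluster** with density $f$ is formed by choosing a line uniformly and then placing the $j$-th point in its $j$-th cell, independently, with density $Kf$. Any two cells of the line are independent and uniform. So the cluster has intensity $kf$ and product density $k(k-1)f\otimes f$.

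Suppose that $\mathcal M$ contains a law with intensity $p_\sigma$ for each $\sigma$, and draw $\sigma$ uniformly. For any events $E_\sigma$,
$$\Delta(m,n;\mathcal M)\ge\min_\sigma\mathrm{Poi}(np_\sigma)(E_\sigma)-\sup_TP\{T\in E_\sigma\}.\tag{7}$$
When we condition on the data below, we include the randomization of $T$ and the labels that say to which component each point belongs.

**Theorem 4.2.** *Let $s<1/2$, and let $\mathcal M$ consist of the laws in $\mathcal N_s$ for which $|N|$ has a Poisson distribution. There is an $\varepsilon>0$ such that*
$$\Delta(\lfloor(1+\varepsilon)n\rfloor,n;\mathcal M)\to1.$$

**Proof** Take $\alpha=n^{-\kappa}$ with $s<\kappa<1/2$. Then $n\alpha^2\to\infty$ and $K\asymp n^{\kappa/s}$, where $\kappa/s>1$. Fix $k\ge3$ so large that $K^2(n/K)^k\to0$.

Let $|N|$ be Poisson with mean $p_*$. If $|N|=k$, let $N$ be a line cluster with density $p_\sigma/p_*$. Otherwise let its points be independent with that density. This process is NIC with intensity $p_\sigma$.

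Let $E_\sigma$ be the event that

- (a) $W\ge(1-\varepsilon)n\alpha/2$;
- (b) $\|Y\|^2\le(1+\varepsilon)np_*/2$;
- (c) every line with $z\ne0$ has an empty cell.

Under $\mathrm{Poi}(np_\sigma)$ its probability tends to one, uniformly in $\sigma$. For (a), use (6). For (b), use (6) and $\sum_iEY_i^4\le Cn$. The probability that (c) fails is at most $K^2(np_*/K)^k$.

Now consider any conversion of $m=\lfloor(1+\varepsilon)n\rfloor$ copies. Let $j_i$ be the number of data points in cell $i$, and put $Q=\sum_ij_i(j_i-1)$. The pooled data are NIC, so $EQ=m^2p_*^2/K=o(n)$.

As a function of $\sigma$, the likelihood is proportional to the product of $1+\alpha u(x)/p_*$ over the data points. Hence the $\sigma_i$ are independent given the data. Write their conditional means as $\alpha\theta_i/p_*$. If cell $i$ contains a single point $x$, then $\theta_i=\psi_i(x)$. In general $|\theta_i|\le j_i$, because $\tanh$ is subadditive on $[0,\infty)$. By (1),
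$$\sum_i\theta_i^2\le\sum_{l=1}^mN_l(u^2)+2Q=\frac{mp_*}2+o_P(n).$$

Call a copy good if it is a line cluster, $u^2\ge1/2$ at each of its points, and each of its points is alone in its cell. The first two properties hold with probability $c_1=2^{-k}P\{|N|=k\}$, and the third excludes at most $Q$ copies. So there are $c_1m+o_P(n)$ good copies.

If the output satisfies (c), each good copy has a cell with $Y_i=0$ and $\theta_i^2\ge1/2$. These cells are distinct, and therefore
$$\sum_{i:\,Y_i\ne0}\theta_i^2\le\frac{m(p_*-c_1)}2+o_P(n).$$
If the output also satisfies (b), the Cauchy–Schwarz inequality gives
$$E(W\mid\text{data})=\frac\alpha{p_*}\sum_i\theta_iY_i\le\frac{n\alpha}2(1+\varepsilon)\big(1-c_1/p_*+o_P(1)\big)^{1/2}.$$
The $o_P$ terms do not depend on the conversion.

Choose $\varepsilon$ so that $(1+\varepsilon)(1-c_1/p_*)^{1/2}<1-2\varepsilon$. Conditions (b) and (c) are determined by the data, and $\operatorname{Var}(W\mid\text{data})\le\|Y\|^2$. By Chebyshev's inequality,
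$$P\{T\in E_\sigma\}\le\frac{C}{\varepsilon^2n\alpha^2}+o(1)\to0.$$
The theorem follows from (7). ■

## 5. Conversion Under Bounded Pair Correlation

### 5.1. The Number of Copies.

We now drop both the NIC property and Assumption M. The cost is then decided by rare copies with about $\sqrt n$ points.

**Theorem 5.1.** (The cost of unknown dependence.)

(i) *For all $m\ge n\ge1$, we have $cn/m\le\Delta(m,n;\mathcal B_1)\le Cn/m$.*

*For fixed $\delta\in(0,1)$, as $n\to\infty$ and with constants that may depend on $\delta$:*

(ii) *if $1/3<s<1$, then $m(n,\delta;\mathcal B_s)\asymp n^{3/4+1/(4s)}(\log n)^{-1/2}$;*

(iii) *if $0<s<1/3$, then $m(n,\delta;\mathcal B_s)\asymp n^{3/2}$.*

**Proof** *Upper bounds.* Put $t=2n/m$. By (4), Proposition 4.1 and Proposition 3.1(i), for $t\le t_0$ and $D\ge D_0$,
$$\Delta(m,n;\mathcal B_s)\le C\Big\{te^{Ct^2KD/n}+\Big(\frac n{D^2}+\frac n{KD}\Big)^{1/2}+\sqrt n\,K^{-s}\Big\}.\tag{8}$$

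For (i) we may assume that $t$ is small. Take $D=\sqrt n/t$ and $K=\lceil D\rceil$. Each term is then at most $Ct$.

For (ii) take $D=A\sqrt n$ and $K=\lceil An^{1/(2s)}\rceil$. Choose $A$ so large that the last two terms contribute less than $\delta/2$. If $m\ge A'n^{3/4+1/(4s)}(\log n)^{-1/2}$, then $t$ is at most a fixed negative power of $n$, and
$$t^2KD/n\le8(A/A')^2\log n.$$
For large $A'$ the first term of (8) tends to zero.

For (iii) use a Poisson number of copies with mean $m/2$, as in Proposition 4.1. Discard those with $|N|>1/t$. From each of the others, with probability $t|N|$, keep one point chosen uniformly. Apart from an event of probability at most $t$, the result is a Poisson process with intensity $n(p-g)$, where $g$ is the intensity of $N1_{\{|N|>1/t\}}$. Assumption C gives $EN(g/p)^2\le(1+Gb)\int g^2/p$. Hence
$$\int\frac{g^2}p=E\{N(g/p)1_{\{|N|>1/t\}}\}\le\Big((1+Gb)P\{|N|>1/t\}\int\frac{g^2}p\Big)^{1/2},$$
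and so $\int g^2/p\le Ct^2$. By (2), for every $s$,
$$\Delta(m,n;\mathcal B_s)\le Cn^{3/2}/m.\tag{9}$$

*Lower bound in* (i). Let $c_0=(G-1)a^2/4$ and $q=\zeta n/m^2$, where $\zeta$ is a small constant. Compare $\mathrm{Poi}(p_*)$ with the process obtained by adding to it, with probability $q$, an independent Poisson process of constant intensity $(c_0/q)^{1/2}$. Both belong to $\mathcal B_1$, and the laws of $m$ copies are at distance at most $mq$.

The two targets have Poisson total counts, with means $\Lambda=np_*$ and $\Lambda+n\sqrt{c_0q}\le\Lambda+\sqrt\Lambda$. For a Poisson variable $Z$ with mean in this range, the derivative of $P\{Z>\lfloor\Lambda\rfloor\}$ with respect to the mean is $P\{Z=\lfloor\Lambda\rfloor\}\ge c/\sqrt\Lambda$. So the targets are at distance at least $c\sqrt{nq}$. A conversion does not increase distances, and therefore
$$2\Delta(m,n;\mathcal B_1)\ge c\sqrt{nq}-mq=(c\sqrt\zeta-\zeta)\,n/m.$$
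The last constant is positive for small $\zeta$.

*Lower bounds in* (ii) *and* (iii). We use the construction of Section 4.3. Fix a large $A$ and put
$$k=\lceil\sqrt n/A\rceil,\qquad q=c_0/k^2,\qquad\alpha=qk\sim c_0A/\sqrt n.$$
Then $K\asymp n^{1/(2s)}$, which eventually exceeds $k$. Let $m$ be the integer part of $\zeta$ times the order claimed in the theorem, where $\zeta>0$ will be chosen after $A$. In both cases $m/n\to\infty$ and $m/(K\sqrt n)\to0$.

Let $N$ be a $\mathrm{Poi}(p_*-\alpha)$ process to which we add, with probability $q$, an independent line cluster with density $1+u$. Its intensity is $p_\sigma$, and
$$p_2-p_\sigma\otimes p_\sigma\le4qk^2=(G-1)a^2.$$
So its law belongs to $\mathcal B_s$.

Put $h=\lceil2mq\rceil$, and let $E_\sigma$ be the event that

- (a) $W\ge n\alpha/4$;
- (b) $\|Y\|^2\le An$;
- (c) $W_U\le n\alpha/8$ for every union $U$ of at most $h$ lines.

Under $\mathrm{Poi}(np_\sigma)$, by (6), conditions (a) and (b) fail with probability at most $C/A+o(1)$.

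For $U$ as in (c) we have $|U|/K\le hk/K\to0$, so eventually $EW_U\le n\alpha/16$. Apply (3) with $z=n\alpha/16$ and $v=nbhk/K$. There are at most $(K^2+1)^h$ sets $U$. Up to constants depending on $A$, we have $h\asymp m/n$, $z\asymp\sqrt n$ and $z/v\asymp K/m$. Hence, for large $n$, condition (c) fails with probability at most
$$\exp\Big\{C_A\frac mn\log n-c_A\sqrt n\,\log\Big(1+c_A\frac Km\Big)\Big\},\tag{10}$$
where $c_A$ and $C_A$ do not depend on $\zeta$.

In case (ii), $K/m\to0$, and the ratio of the first term in the exponent to the second is of order $m^2\log n/(n^{3/2}K)\asymp\zeta^2$. In case (iii), $K/m$ grows like a power of $n$, and the ratio is of order $m/n^{3/2}\asymp\zeta$. So (10) tends to zero if $\zeta$ is small.

Now consider any conversion. Let $U$ be the set of cells met by the line clusters in the data. With probability tending to one there are at most $h$ such clusters. In that case $E_\sigma$ implies $W_{U^c}\ge n\alpha/8$. Given the data, the signs outside $U$ are independent and uniform, so that
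$$E(W_{U^c}^2\mid\text{data})\le\|Y\|^2.\tag{11}$$
By (b) and Chebyshev's inequality,
$$P\{T\in E_\sigma\}\le\frac{64An}{(n\alpha)^2}+o(1)\le\frac CA+o(1).$$
Thus (7) gives $\Delta(m,n;\mathcal B_s)\ge1-C/A-o(1)$, which exceeds $\delta$ for large $A$. ■

The classes $\mathcal B_s$ decrease as $s$ increases. So (9) and part (ii) also give $m(n,\delta;\mathcal B_{1/3})=n^{3/2+o(1)}$.

### 5.2. Rough Intensities.

For sufficiently rough intensities, exact knowledge of the pair correlation does not reduce the order of the cost.

**Theorem 5.2.** *If $s<1/6$ and $\delta\in(0,1)$, then $m(n,\delta;\mathcal N_s)\asymp n^{3/2}$.*

**Proof** The upper bound is (9). For the lower bound we make the last example NIC. Keep $k=\lceil\sqrt n/A\rceil$ and $m=\lfloor\zeta n^{3/2}\rfloor$, and now put
$$\rho=\min(p_*,1/2),\qquad c_0=\rho^2/8,\qquad\alpha_1=\frac{c_0}{k-1},\qquad\alpha_2=\frac{c_0}{n-1}.$$
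Let $N^\circ$ be

- with probability $q=\alpha_1/k$, a line cluster with density $1+u$;
- with probability $\alpha_2/n$, a set of $n$ independent points with density $1-\beta u$;
- with probability $q_2$, a pair of points with joint density $1-\gamma\,u\otimes u$;
- with probability $q_1$, one uniform point;
- otherwise, empty.

Put $\alpha=\alpha_1-\beta\alpha_2$. Comparing coefficients, we see that $N^\circ$ is NIC with intensity $\rho+\alpha u$ provided that
$$2c_0+2q_2=\rho^2,\qquad c_0(1-\beta)=\rho\alpha,$$
$$c_0(1+\beta^2)-2q_2\gamma=\alpha^2,\qquad\alpha_1+\alpha_2+2q_2+q_1=\rho.$$
The solution has $q_2=3\rho^2/8$ and $\beta=(c_0-\rho\alpha_1)/(c_0-\rho\alpha_2)$. As $n\to\infty$, $\beta$ tends to $1$ from below, $\gamma\to1/3$ and $q_1\to\rho-3\rho^2/4$. So the mixture is well defined for large $n$, with $\alpha\sim c_0A/\sqrt n$ and $q\sim c_0/k^2$. Adding an independent $\mathrm{Poi}(p_*-\rho)$ process gives a law in $\mathcal N_s$ with intensity $p_\sigma$.

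We have $m\alpha_2/n\to0$ and, since $s<1/6$, also $m^2/K\to0$. Hence, with probability tending to one, no copy is of the second type and no two data points share a cell. Given such data, the signs outside $U$ form independent blocks of size one or two, and the law of each block is invariant under a change of sign. So (11) holds with an extra factor $2$. The rest of the proof of Theorem 5.1(iii) is unchanged. ■

## 6. An Application

Let $T$ be a conversion with error at most $\delta$ on a class of laws. Apply to its output any procedure designed for a Poisson process of intensity $np$. For every law in the class, each error probability is within $\delta$ of its Poisson value, and so is the risk for each loss with values in $[0,1]$. For NIC laws under the assumptions of Theorem 4.1, the asymptotic levels, powers and limiting distributions of the Poisson theory are therefore attained with $n+o(n)$ copies.

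As an example, consider a simultaneous band for the Haar approximation $p_J$, equal to the average of $p$ on each of $2^J$ dyadic intervals. Let $Z_i$ be the count of the output in the $i$-th interval, and put $I(z,\theta)=z\log(z/\theta)-z+\theta$. For a Poisson variable $Z$ with mean $\theta$, Chernoff's bound gives $P\{I(Z,\theta)>x\}\le2e^{-x}$. Hence the intervals
$$\big\{y>0:\ I(Z_i,n2^{-J}y)\le\log(2^{J+1}/\varepsilon)\big\},\qquad 1\le i\le2^J,$$
cover all the values of $p_J$ with probability at least $1-\varepsilon-\delta$.

When the counts are large, their half-width is about $\{2\log(2^{J+1}/\varepsilon)\}^{1/2}$ standard errors. Chebyshev's inequality with a union bound requires $(2^J/\varepsilon)^{1/2}$ standard errors. For $J=6$ and $\varepsilon=0.05$, these multipliers are $4.0$ and $35.8$.

There is also a Gaussian consequence. Suppose that $s>1/2$, and consider the functions $p$ that satisfy H and $\int p=1$. By Nussbaum (1996) and Brown et al. (2004), a $\mathrm{Poi}(np)$ process can be transformed, with total variation error tending uniformly to zero, into an observation of
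$$dY(x)=2\sqrt{p(x)}\,dx+n^{-1/2}dW(x),$$
where $W$ now denotes Brownian motion. Compose this transformation with $T_n$. Then, under Assumptions H and M and with $\int p=1$, the same white noise observation is obtained from $n+o(n)$ copies of any NIC process, with error tending uniformly to zero.

## 7. Further Comments

All our results concern independent copies of a process on an interval, such as repeated trials or independent periods of a cyclic process. They make no claim about a single NIC trajectory with no independence, which is the setting of de Miranda and Morettin (2006).

Some cases remain open. Theorems 4.1 and 4.2 do not cover $s=1/2$, and we have not shown that the relation between $r$ and $s$ in Assumption M is the best possible. In Theorem 5.1 the logarithmic factor at $s=1/3$ is not determined. For the full class $\mathcal N_s$ with $1/6\le s<1$, the upper bounds of Section 5 apply, but we have no matching lower bounds. In a NIC process the small copies must compensate for the pairs contributed by the rare large ones, and a conversion might be able to use this information.
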